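# A Direct Route from Parity and Payoff Games to Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schewe reduced parity games and integer valued mean payoff games to linear programming in the unit cost model. His correctness proof builds on the memoryless determinacy of mean payoff games and passes through two auxiliary systems of inequalities. This paper gives a short proof, for the same linear programme, that uses neither. We approach the optimum from above by taking midpoints, which keeps a family of inequalities strict. The Maximiser then plays greedily with respect to the optimum, the Minimiser plays greedily with respect to a nearby point, and both strategies are verified by multiplying inequalities around a cycle. No result from game theory or from the theory of linear programming is needed for this, and the existence of memoryless winning strategies becomes part of the conclusion.

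## 1 Introduction

This paper proves from first principles that a single linear programme decides who wins an integer valued mean payoff game.

**Linear programming** can be solved in polynomial time in the Turing model [2]. Smale [3] asked whether the same holds in the unit cost model, where the size of the numbers is ignored. A 2026 manuscript by OpenAI answers this affirmatively and also gives polynomial time algorithms for the games considered here; see [4, 5] for accounts. Our proofs do not depend on these developments.

**Parity and Payoff Games** are played forever on a finite graph by a Maximiser and a Minimiser. Their theory rests on memoryless determinacy: neither player gains from remembering the past. For mean payoff games this is a theorem of Ehrenfeucht and Mycielski [6]. It can also be obtained through potential transformations [7], through discounted games [8], or by an induction on finite duration games [9].

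**The Reduction** is due to Schewe [1]. It has one variable $x_v\geq 0$ for each vertex, and associates the term $b^{w}x_u$ with an edge of weight $w$ that leads to $u$, where $b$ is a large basis. The variable of a Minimiser vertex is bounded by each of its outgoing terms, and the variable of a Maximiser vertex by their sum. Schewe's theorem says that $x_v$ can be positive exactly when the Maximiser can secure a non-negative mean payoff from $v$.

The harder direction is that no winning vertex is missed. The proof in [1] takes an optimal memoryless strategy from the determinacy theorem and constructs potentials for it. It transfers them from inequalities with maxima and slip values to logarithmic inequalities, and from there to linear ones. The bounded programme then needs a sub-game argument and a second appeal to determinacy.

The closest later work that I know of is by Akian, Gaubert and Guterman [10]. They prove the corresponding statements for maxima in place of sums, using Nussbaum's non-linear Collatz–Wielandt theorem [11] and Kohlberg's theorem on invariant half-lines [12]. The connection has since been extended to combinatorial simplex algorithms [13] and to stochastic games [14].

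**The Proof** given here reverses the harder direction. Instead of building a solution from a strategy of the Maximiser, it builds a strategy of the Minimiser wherever the optimum vanishes. Once upper bounds are added, the constraints read $\mathbf 0\leq\mathbf x\leq G(\mathbf x)$ for a monotone continuous map $G$. The one observation we need is that the *strict* inequality $\mathbf y>G(\mathbf y)$ survives when $\mathbf y$ moves half way to $G(\mathbf y)$. Such vectors therefore exist arbitrarily close to the optimum, and strict inequalities multiplied around a cycle show that the cycle is negative.

This replaces the determinacy theorem, the potentials, both auxiliary systems and the sub-game argument. The result covers all bases and upper bounds admitted in [1], with the same translation cost.

Several ingredients are borrowed. The Maximiser's half of the proof is Schewe's rounding argument in multiplicative form, and the cost analysis follows his. Positive vectors that a monotone map decreases are the usual certificates of Collatz–Wielandt theory [10, 11]. The midpoint iteration is Krasnosel'skii's [15], and has been used to solve mean payoff games in [16, 17]. What I have not seen before is its use for preserving strictness, so that the reduction and the memoryless winning strategies follow from one argument.

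## 2 Finite Games of Infinite Duration

**Arenas.** An *arena* is a finite directed graph $(V,E)$ with $n\geq 1$ vertices and $m$ edges in which every vertex has a successor. The vertices are divided into the sets $V_{\max}$ and $V_{\min}$ of the Maximiser and the Minimiser. We write $\Delta$ for the largest out-degree of a Maximiser vertex, with $\Delta=1$ if there is none.

**Plays and Strategies.** A *play* is an infinite path $v_0v_1v_2\ldots$, where the owner of $v_i$ selects $v_{i+1}$. A *strategy* prescribes these selections for one player and may depend on the whole history. It is *memoryless* if it depends on the current vertex only. A memoryless strategy *allows* the edges it selects and all edges that leave a vertex of the opponent.

**Mean Payoff Games.** A *mean payoff game* $\mathcal M$ is an arena with weights $w:E\to\mathbb Z$. The value of a play is
$$\liminf_{k\to\infty}\frac1k\sum_{i=1}^k w(v_{i-1},v_i).$$
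We define $\mathit{value}(v)$ as the supremum of the values that the Maximiser can guarantee from $v$ with arbitrary strategies. The *0 mean partition* is given by $M_{\geq0}=\{v\in V\mid \mathit{value}(v)\geq0\}$.

The only fact about plays that we need is the familiar cycle decomposition.

**Lemma 1.** *The value of a play lies between the least and the greatest mean weight of the simple cycles formed by its edges.*

*Proof.* Follow the first $k$ edges of the play, and cut out a simple cycle whenever one is closed. This splits them into simple cycles and fewer than $n$ remaining edges. The contribution of the latter to the average vanishes as $k\to\infty$. □

**Parity Games.** A *parity game* is an arena with a colouring $\alpha:V\to\{0,\ldots,n\}$. (As in [1], colours are normalised to this range.) The Maximiser wins a play if the highest colour seen infinitely often is even, and the Minimiser wins it otherwise.

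## 3 Reduction

Subsection 3.1 sets up the linear programme, and Subsections 3.2 and 3.3 prove it correct. Subsections 3.4 and 3.5 derive the remaining claims of [1]. Inequalities between vectors, strict or not, refer to every coordinate.

### 3.1 Linear Inequations

Fix a mean payoff game, a basis $b>\Delta^n$, and vectors $\mathbf c,\mathbf d>\mathbf 0$ in $\mathbb R^V$. For $\mathbf x\geq\mathbf 0$, call $b^{w(v,u)}x_u$ the *term* of the edge $(v,u)$ at $\mathbf x$, and put
$$
F_v(\mathbf x)=\begin{cases}\displaystyle\sum_{(v,u)\in E} b^{w(v,u)}x_u & \text{if } v\in V_{\max},\\[3ex] \displaystyle\min_{(v,u)\in E} b^{w(v,u)}x_u & \text{if } v\in V_{\min}.\end{cases}
$$
The condition $\mathbf x\leq F(\mathbf x)$ is a linear system $A\mathbf x\leq\mathbf 0$, with one row for each Maximiser vertex and one for each edge that leaves a Minimiser vertex. Schewe's programme is
$$
\text{maximise } \mathbf c^T\mathbf x \quad\text{subject to}\quad A\mathbf x\leq\mathbf 0,\quad \mathbf 0\leq\mathbf x\leq\mathbf d. \tag{LP}
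$$
With $G_v(\mathbf x)=\min\{d_v,F_v(\mathbf x)\}$, its constraints become $\mathbf 0\leq\mathbf x\leq G(\mathbf x)$. On non-negative vectors, $G$ is continuous and monotone, and takes values between $\mathbf 0$ and $\mathbf d$.

### 3.2 Strict Inequations

**Lemma 2.** *(LP) has a greatest feasible vector $\mathbf x$, and $\mathbf x$ is a limit of positive vectors $\mathbf y$ with $\mathbf y>G(\mathbf y)$.*

*Proof.* Start with $\mathbf y=2\mathbf d$, and repeatedly replace $\mathbf y$ by $\mathbf y'=\frac12\big(\mathbf y+G(\mathbf y)\big)$. Initially, $\mathbf y>G(\mathbf y)$, and $\mathbf y>\mathbf z$ for every feasible $\mathbf z$. Both properties are preserved, because
$$
\mathbf y>\mathbf y'>G(\mathbf y)\geq G(\mathbf y')\qquad\text{and}\qquad \mathbf y'>G(\mathbf y)\geq G(\mathbf z)\geq\mathbf z .
$$
The sequence thus decreases, and it stays positive as $\mathbf 0$ is feasible. Its limit $\mathbf x$ dominates every feasible vector. By continuity $\mathbf x=G(\mathbf x)$, so $\mathbf x$ is itself feasible. □

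As $\mathbf c>\mathbf 0$, this vector $\mathbf x$ is the unique optimum of (LP).

### 3.3 From Solutions to Strategies

We can now prove the main result, which contains Proposition 2 of [1].

**Theorem 1.** *Consider an integer valued mean payoff game, a basis $b>\Delta^n$, and vectors $\mathbf c,\mathbf d>\mathbf 0$. Let $\mathbf x$ be the optimum of (LP), and let $P=\{v\mid x_v>0\}$ and $Z=\{v\mid x_v=0\}$.*

*(a) Let $f$ select an edge with a largest term at $\mathbf x$ from every Maximiser vertex. Then no edge allowed by $f$ leaves $P$, and every simple cycle of allowed edges in $P$ has weight at least $0$.*

*(b) The Minimiser has a memoryless strategy $g$ such that no edge allowed by $g$ leaves $Z$, and every simple cycle of allowed edges in $Z$ has weight at most $-1$.*

*Against every opposing strategy, $f$ thus guarantees a value $\geq0$ from $P$, and $g$ guarantees a value $\leq-\frac1n$ from $Z$. In particular, $P=M_{\geq0}$.*

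*Proof.* (a) A sum of at most $\Delta$ terms is at most $\Delta$ times the largest, and a minimum is at most each of its terms. Every edge $(v,u)$ with $v\in P$ that $f$ allows therefore satisfies
$$
0<x_v\leq F_v(\mathbf x)\leq\Delta\, b^{w(v,u)}x_u .
$$
Hence $u\in P$. Multiplying around a simple cycle of such edges with weight $W$ and cancelling the variables gives $1\leq\Delta^n b^W<b^{W+1}$. As $b>1$ and $W$ is an integer, $W\geq0$.

(b) The finitely many strict inequalities
$$
y_v<d_v\quad(v\in Z),\qquad\qquad y_v<b^{w(v,u)}y_u\quad\big((v,u)\in E,\ v\in Z,\ u\in P\big) \tag{$*$}
$$
hold at $\mathbf y=\mathbf x$. By Lemma 2, they also hold at some positive $\mathbf y$ with $\mathbf y>G(\mathbf y)$. For $v\in Z$ we have $d_v>y_v>\min\{d_v,F_v(\mathbf y)\}$, and so $y_v>F_v(\mathbf y)$.

Let $g$ select an edge with a smallest term at $\mathbf y$ from every Minimiser vertex. A sum is at least each of its terms, so every edge $(v,u)$ with $v\in Z$ that $g$ allows satisfies
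$$
y_v>F_v(\mathbf y)\geq b^{w(v,u)}y_u .
$$
Hence $u\in Z$ by $(*)$. Multiplying around a simple cycle of such edges with weight $W$ gives $1>b^W$, and thus $W\leq-1$.

The claims about values follow from Lemma 1. □

### 3.4 Boundedness, Values and Parity

Dropping the upper bounds yields the non-emptiness test of [1, Corollary 5].

**Corollary 1.** *The system $A\mathbf z\leq\mathbf 0$, $\mathbf z\geq\mathbf 0$ has a solution with $z_v>0$ if, and only if, $v\in M_{\geq0}$. Hence $\mathbf 0$ is its only solution if $M_{\geq0}=\emptyset$, and $\mathbf 1^T\mathbf z$ is unbounded on its solutions otherwise.*

*Proof.* The solutions include $\mathbf x$ and are closed under positive scaling. Each of them has a positive multiple below $\mathbf d$, which lies below $\mathbf x$ by Lemma 2. Now apply Theorem 1. □

Exact values are found by the usual binary search. The fact about their form that this requires also follows from the theorem.

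**Corollary 2.** *In a mean payoff game with integer weights in $[-a,a]$, the value of every vertex is the mean weight of a simple cycle. All values can be determined by solving $O(n\log(a+n+1))$ programmes of the form (LP).*

*Proof.* For integers $p$ and $q\geq1$, the programme for the weights $qw-p$ decides whether $\mathit{value}(v)\geq p/q$.

Choose $p/q\leq\mathit{value}(v)$ such that no simple cycle has its mean in $[p/q,\mathit{value}(v))$, and apply Theorem 1(a) to the weights $qw-p$. Then $v\in P$. Let $\mu$ be the least mean, under $w$, of an allowed simple cycle in $P$. We have $\mu\geq p/q$, and hence $\mu\geq\mathit{value}(v)$. By Lemma 1, $f$ guarantees $\mu$ from $v$, so $\mathit{value}(v)=\mu$.

Distinct fractions with denominators at most $n$ differ by at least $1/n^2$. A binary search for $\lfloor n^2\mathit{value}(v)\rfloor$ in $[-an^2,an^2]$ therefore determines the value. □

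For parity games we use the standard encoding of colours by signed powers [18].

**Corollary 3.** *Give the edges of a parity game the weights $w(v,u)=(-n)^{\alpha(u)}$. Then the strategies $f$ and $g$ of Theorem 1 win the parity game from $P$ and $Z$, respectively.*

*Proof.* On a simple cycle with highest colour $h$, the lower colours contribute at most $(n-1)n^{h-1}<n^h$ in absolute value. The weight of the cycle is thus positive if $h$ is even, and negative if $h$ is odd.

Let $h$ be the highest colour seen infinitely often in a play. Some suffix contains no higher colour and repeats a vertex of colour $h$. A shortest cycle through this vertex along edges of the suffix is simple and has highest colour $h$. By Theorem 1, $h$ is even if the play starts in $P$ and follows $f$, and odd if it starts in $Z$ and follows $g$. □

### 3.5 Translation Complexity

We take $b=\Delta^n+1$ and $\mathbf c=\mathbf d=\mathbf 1$. The following bounds are those of [1, Subsection 3.5].

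**Proposition 1.** *In the unit cost model, (LP) can be constructed in time $O(|\mathcal M|+nm)$ for a mean payoff game whose description, with binary weights, has length $|\mathcal M|$, and in time $O(nm)$ for a parity game. Given the optimum, $P$ and $f$ are found in time $O(m)$.*

*Proof.* The basis takes $O(n)$ operations, and $A$ has $n$ columns and at most $m$ rows. Repeated squaring, followed by a division for a negative weight, yields $b^{w(v,u)}$ in time linear in the binary length of $w(v,u)$.

For a parity game, the coefficients $\beta_h=b^{(-n)^h}$ satisfy $\beta_0=b$ and $\beta_{h+1}=\beta_h^{-n}$. All of them are obtained in $O(n^2)$ operations, and $n\leq m$.

Finally, $P$ and $f$ are found by inspecting each variable and each term once. □

**Corollary 4.** *For mean payoff games with unary weights and for parity games with colours bounded by a constant, (LP) can be constructed and solved in polynomial time in the Turing model.*

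*Proof.* The weights are polynomially bounded and $b$ has $O(n\log(\Delta+1))$ bits, so all coefficients are rationals of polynomial length. Rational linear programmes can be solved in time polynomial in their binary length [2]. □

## 4 Example

Let the Minimiser own $v_1$ and $v_2$, let the Maximiser own $v_3$, and take the following edges.

| edge | $(v_1,v_1)$ | $(v_1,v_2)$ | $(v_2,v_1)$ | $(v_2,v_3)$ | $(v_3,v_3)$ | $(v_3,v_1)$ |
|---|---|---|---|---|---|---|
| weight | $0$ | $0$ | $-1$ | $-2$ | $0$ | $1$ |

Here $n=3$ and $\Delta=2$. For $b=9$ and $\mathbf d=\mathbf 1$, the constraints are $\mathbf 0\leq\mathbf x\leq\mathbf 1$ and
$$
x_1\leq\min\{x_1,\ x_2\},\qquad x_2\leq\min\{x_1/9,\ x_3/81\},\qquad x_3\leq x_3+9x_1 .
$$
They force $x_1\leq x_2\leq x_1/9$, so the optimum is $\mathbf x=(0,0,1)$. The largest term at $v_3$ belongs to the loop, with which the Maximiser wins.

At $\mathbf x$, both terms of $v_1$ vanish and give the Minimiser no guidance. For $0<t<\frac1{80}$, however, the vector $\mathbf y=(2t,\,t,\,1+t)$ satisfies $(*)$ and exceeds $G(\mathbf y)=(t,\,2t/9,\,1)$. Its smallest terms select the cycle $v_1v_2v_1$ of weight $-1$.

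Strictness is essential. The vector $\mathbf y=(t,t,1)$ also satisfies $(*)$, and it has $\mathbf y\geq G(\mathbf y)$. But it lets the Minimiser select the loop at $v_1$, with which she loses.

## 5 Discussion

The two halves of the proof use different features of the programme. The size of the basis matters only for the Maximiser, who loses a factor of at most $\Delta$ per step by committing to one term of a sum. The Minimiser's half works for every $b>1$.

The midpoint iteration serves only to show that $g$ exists. The reduction never runs it, and no bound on its speed is claimed. Since the programme is unchanged, its coefficients can still have exponential binary length. The gain lies in the justification: memoryless winning strategies, which were the starting point of the original proof, can be derived from the inequalities themselves.
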